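# Approximate support constraints reduce the sample complexity of convex scenario programs with a robustly feasible point

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FAST algorithm of Carè, Garatti and Campi saves scenarios by moving a solution toward a known robustly feasible point, but it has no a priori bound on the cost that is lost. We study the same programs, in $d$ variables, with compact convex constraints whose finite intersections have interior points. Suppose that, for every linear objective, the optimal gain of every finite subprogram is matched by $H$ of its constraints, up to a relative error of order $\gamma/\log d$. We prove that $O\big((H\log(2d/H)+\log(1/\beta))/\epsilon\big)$ scenarios then suffice to obtain, with confidence $1-\beta$, an $\epsilon$-feasible solution that loses at most a fraction $\gamma$ of the optimal gain. The bound involves no condition number and holds for every distribution. For each $H\ge2$, some such programs require order $(H+\log(1/\beta))/\epsilon$ scenarios, and FAST can require order $d/\epsilon$ even when $H=1$. The results concern sample size: the algorithm, as stated, is not computationally efficient.

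*Keywords:* scenario approach, convex optimization, sample complexity, support constraints, suboptimality.

## 1. INTRODUCTION

Consider a design problem whose convex constraint depends on a random parameter $\delta\in\Delta$ with distribution $\mathbb P$:

$$\mathrm{UP}:\ \min_x c^Tx\quad\text{subject to: } x\in\mathcal X_\delta\subseteq\mathbb R^d. \tag{1}$$

The scenario approach (Calafiore and Campi (2006)) draws $N$ independent instances of $\delta$ and computes a solution $x_N^*$ of

$$\mathrm{SP}_N:\ \min_x c^Tx\quad\text{subject to: } x\in\bigcap_{i=1}^N\mathcal X_{\delta^{(i)}}. \tag{2}$$

For $x_N^*$ to have violation probability at most $\epsilon$, the worst-case $N$ is of order $d/\epsilon$, see Campi and Garatti (2008). The factor $d$ bounds the number of support constraints, which determine the solution.

FAST (Carè et al. (2011, 2014)) uses a point $\bar x$ that satisfies all constraints. It solves (2) with about $20d$ scenarios, and then *detunes* the solution along the segment to $\bar x$ using about $\epsilon^{-1}\ln(1/\beta)$ more. Feasibility is guaranteed. The *gain* $c^T(\bar x-x)$ can only be inspected afterwards. The question left open is when a small, guaranteed loss of gain can buy a large reduction in the number of scenarios.

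Earlier reductions are of three kinds.

- The first bounds the number of *exact* support constraints, either from structure (Schildbach et al. (2013), Zhang et al. (2015)) or by observation (Campi and Garatti (2018)). An arbitrarily small perturbation of the constraints can raise this number from 1 to about $d$.
- The second uses a margin in a given norm (Hanneke and Kontorovich (2021), Lauer (2023)), and its bounds grow with a condition number.
- The third makes assumptions on the tails of $\mathbb P$ (Choi et al. (2026)).

This paper gives a criterion that involves neither a norm nor $\mathbb P$. It counts the constraints needed to reproduce the optimal *value approximately*. **Up to a logarithmic factor in the count and in the accuracy, this count can replace $d$ in the sample complexity** (Theorem 5). The count must hold for every objective direction, and the constraints must satisfy the qualitative Assumption 1.

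Counts of this type are supplied by approximate Helly theorems (Adiprasito et al. (2020), Ivanov (2026)) and by sparsification theorems (de Carli Silva et al. (2016), Saunderson (2025)). They do not by themselves provide a design, because a subprogram with almost the right value can have a solution far from the feasible set. For enclosing Euclidean balls, strong convexity closes this gap (Bădoiu and Clarkson (2003)). Brandenberg and König (2013) discuss the gap for other shapes. To our knowledge, no earlier result closes it for general convex constraints.

### 1.1 New idea behind CADET

The algorithm is called CADET (Cutting And DETuning). It maintains a convex set of candidate designs, and measures how small this set is by an integral $Z$ of its support function over triples of directions that sum to zero. This integral has two useful properties.

First, each triple is controlled by $3H$ constraints. By pigeonhole, a single set of $3H$ constraints accounts for a large part of the integral.

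Second, the candidate set has a center such that any cut removing it multiplies $Z$ by at least $18/17$, in every dimension. This is an analogue of the centroid inequality of Grünbaum (1960). Pairs of directions would not suffice: halving a cross-polytope in $\mathbb R^p$ by a coordinate hyperplane changes the corresponding integral only by the factor $1+1/p$.

The first property lets us halve the gap, in $\ln Z$, between the candidates and the feasible candidates. Each halving costs either $3H$ constraints or a little detuning. After about $\log(d/H)$ rounds the gap is small, and the second property shows that a few central cuts reach a feasible point.

### 1.2 Organization of the paper

Section 2 fixes the setting and defines the approximate support dimension. Section 3 presents CADET, its guarantee and two converse results. Section 4 contains the proofs. Section 5 gives an example that separates CADET from FAST.

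## 2. BACKGROUND MATERIAL AND THE APPROXIMATE SUPPORT DIMENSION

Let $d\ge2$. As is customary in scenario theory, measurability of the events considered is taken for granted.

**Assumption 1.** Every $\mathcal X_\delta$ is compact and convex and contains a known point $\bar x$. Every finite intersection of these sets has nonempty interior. ∗

No bound is placed on the size or shape of these sets, and $\bar x$ may lie on their boundaries. We translate coordinates so that $\bar x=0$. Detuning is then multiplication by a scalar in $[0,1]$, and the gain of $x$ is $-c^Tx$.

For a nonempty finite set $F$ of scenarios, or of scenario indices, write

$$\mathcal X_F=\bigcap_{\delta\in F}\mathcal X_\delta,\qquad h_F(y)=\max_{x\in\mathcal X_F}y^Tx\ \ge0 .$$

The optimal gain under $F$ is $h_F(-c)$.

**Definition 2.** (violation probability). $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ∗

**Definition 3.** (approximate support dimension). For $\eta\ge0$, let $\zeta(\eta)$ be the least integer $H\ge1$ with the following property. For every nonempty finite $F\subseteq\Delta$ and every $y\in\mathbb R^d$, there is a nonempty $B\subseteq F$ such that

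$$|B|\le H,\qquad h_B(y)\le e^{\eta}h_F(y). \tag{3}$$ ∗

The function $\zeta$ is nonincreasing and is invariant under linear changes of variables. Nothing is required of the *solution* of subprogram $B$. The next proposition collects some ways of bounding $\zeta$, based on standard arguments.

**Proposition 4.** Let Assumption 1 hold.

(i) If $\mathcal X_\delta=D\cap\{x:Lx\in Y_\delta\}$, with $D$ and $Y_\delta$ convex and $L:\mathbb R^d\to\mathbb R^q$ linear, $q\ge1$, then $\zeta(0)\le q$. In particular, $\zeta(\eta)\le d$ always.

(ii) If every $\mathcal X_\delta$ lies between the Euclidean balls about $0$ of radii $r$ and $\kappa r$, then $\zeta(\eta)\le\lceil\kappa^2/\eta^2\rceil$ for $\eta>0$.

(iii) Let the variable be a symmetric $n\times n$ matrix. Suppose each $\mathcal X_\delta$ consists of positive semidefinite matrices, and that $0\preceq Y\preceq X\in\mathcal X_\delta$ implies $Y\in\mathcal X_\delta$. Then $\zeta(\eta)=O(n/\eta^2)$ for $\eta\in(0,1)$, with an absolute constant.

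(iv) If $\mathcal X_\delta=\mathcal X'_\delta\cap\mathcal X''_\delta$ for two families satisfying Assumption 1, then $\zeta(\eta'+\eta'')\le\zeta'(\eta')+\zeta''(\eta'')$. ∗

The algorithm uses two quantities attached to a *body* $K\subset\mathbb R^p$, that is, a compact convex set with nonempty interior. Let $h_K$ be its support function. For $y=(y_1,y_2)\in\mathbb R^{2p}$, put $y_3=-y_1-y_2$ and

$$\rho_K(y)=h_K(y_1)+h_K(y_2)+h_K(y_3).$$

With $t_+=\max(t,0)$, define

$$Z(K)=\int(1-\rho_K)_+^2\,dy,\qquad z(K)=\frac{\int\nabla h_K(y_3)\,(1-\rho_K)_+\,dy}{\int(1-\rho_K)_+\,dy}. \tag{4}$$

Up to a constant, $Z(K)$ is the volume of the polar of the second-order difference body of Schneider (1970). The point $z(K)$ is a weighted Steiner point. The gradient in (4) exists almost everywhere and lies in $K$.

Since $y_1+y_2+y_3=0$, translating $K$ leaves $\rho_K$ and $Z(K)$ unchanged, while $z(K)$ moves with $K$. Placing the origin inside $K$ shows that $\rho_K$ lies between two positive multiples of $\|y\|$, so $0<Z(K)<\infty$. Moreover,

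$$W\subseteq K\ \Rightarrow\ Z(W)\ge Z(K),\qquad Z(\theta K)=\theta^{-2p}Z(K)\quad(\theta>0). \tag{5}$$

## 3. CADET

### 3.1 CADET algorithm

Below, $B$ ranges over nonempty subsets of $U=\{1,\dots,N\}$. Ties are broken by the lexicographic order of index sets.

- INPUT:
  - $\gamma\in(0,1]$, suboptimality parameter;
  - an integer $H\in\{1,\dots,d\}$ such that $H\ge\zeta(\eta)$, where
  $$R=\lceil\log_2(3d/H)\rceil,\qquad \eta=\frac{\gamma}{R+2};$$
  - scenarios $\delta^{(1)},\dots,\delta^{(N)}$.

(1) Choose $B_0$ minimizing $h_B(-c)$ over $|B|\le H$, and let $g$ be the minimum. If $g=0$, output $\bar x$ and stop. Otherwise let $\Pi=\{x:-c^Tx=g\}$, identified isometrically with $\mathbb R^{d-1}$. Set $K:=\Pi$ and $s:=2\eta$.

(2) For $r=0,1,\dots,R$, with $a_r=3d\,2^{-r}$, choose $B$ maximizing $Z(K\cap e^s\mathcal X_B)$ over $|B|\le3H$.

- If $r=0$, or if this maximum is at least $e^{a_r}Z(K)$, *cut*: set $K:=K\cap e^s\mathcal X_B$.
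- Otherwise *detune*: set $s:=s+\eta$.

(3) While some $i\in U$ has $z(K)\notin e^s\mathcal X_{\delta^{(i)}}$, take the least such $i$ and set $K:=K\cap e^s\mathcal X_{\delta^{(i)}}$.

- OUTPUT:
  - $x^*:=e^{-s}z(K)$.

**Theorem 5.** Let Assumption 1 hold, let the input be as specified, and put $k=6H(R+72)$. For every list of scenarios, CADET terminates and the following hold.

(a) The point $x^*$ satisfies all $N$ constraints, and its gain is at least $e^{-\gamma}h_U(-c)$. In particular,

$$c^Tx^*-c^Tx_N^*\le\gamma\,(c^T\bar x-c^Tx_N^*). \tag{6}$$

(b) There is a nonempty set $T$ of at most $k$ indices such that CADET returns $x^*$ on every sublist containing $T$.

Moreover, let $\epsilon,\beta\in(0,1)$. If the scenarios are drawn independently from any $\mathbb P$, and

$$N\ge\frac1\epsilon\Big(5k+2\ln\frac1\beta\Big), \tag{7}$$

then $\mathbb P^N\{V(x^*)>\epsilon\}\le\beta$. ∗

### 3.2 Discussion

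*Selection of $H$*

Let $R_d=\lceil\log_2 3d\rceil$. The choice $H=\zeta(\gamma/(R_d+2))$ is always admissible, and so is any larger integer up to $d$. The right-hand side of (7) has order

$$\frac1\epsilon\Big(H\ln\frac{2d}H+\ln\frac1\beta\Big).$$

For $H=d$ this is the classical order. For the matrix programs of Proposition 4(iii), the factor $d=n(n+1)/2$ becomes $O(n\gamma^{-2}\ln^3n)$, however badly the constraints are scaled. Part (iv) allows different structures to be combined in one program. In the Euclidean case (ii), margin arguments already give bounds of this form without the logarithms.

*Suboptimality*

Inequality (6) is deterministic. Since $\mathrm{SP}_N$ relaxes the robust program, $x^*$ also attains at least $e^{-\gamma}$ times the robust optimal gain. A budget of the order used by FAST, $d+\epsilon^{-1}\ln(1/\beta)$, therefore gives guaranteed near-optimality whenever $H\ln(2d/H)=O(\epsilon d+\ln(1/\beta))$.

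*Necessity of the condition*

Consider rules that map each finite list $F$ to a point of $\mathcal X_F$ with gain at least $e^{-\gamma}h_F(-c)$. Say that a rule has *complexity at most $k$* if its output on every list is reproduced by some nonempty sublist of length at most $k$. This is the quantity that controls risk in Campi et al. (2018). Let $k^*(\gamma)$ be the least $k$ for which such a rule exists for every $c$.

**Theorem 6.** Let $\gamma\in(0,1]$.

(a) Every family satisfying Assumption 1 has

$$\zeta(\gamma)\ \le\ k^*(\gamma)\ \le\ 6(R_d+72)\,\zeta\!\Big(\frac{\gamma}{R_d+2}\Big).$$

(b) For $2\le H\le d$, there are a cost $c$ and a family satisfying Assumption 1, with $\zeta(0)\le H$, for which the following holds. Let $\epsilon\le1/8$ and $\beta\le1/4$. Suppose that a possibly randomized algorithm uses $N$ scenarios and, for every $\mathbb P$, returns with probability at least $1-\beta$ a point with $V\le\epsilon$ and gain at least $e^{-\gamma}\sup\{-c^Tx:V(x)=0\}$. Then

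$$N\ge\max\Big\{\frac{H-1}{32\epsilon},\ \frac1{3\epsilon}\ln\frac1{2\beta}\Big\}. $$ ∗

Under the distributions used to prove (b), a single scenario already gives the exact optimal value for the nominal $c$. Requiring (3) only for $y=-c$ on the sampled programs would therefore not be enough.

*Limitations*

Part (a) concerns every family, whereas part (b) concerns one family for each $H$. We do not claim that $\zeta$ determines the minimax sample size of every family, and we do not know whether the logarithms are necessary. CADET searches over subsets and evaluates integrals exactly, and the constants in (7) are large. No saving in running time is claimed.

## 4. PROOFS

### 4.1 Three lemmas

The first lemma shows that (3) survives the addition of an arbitrary convex constraint.

**Lemma 7.** Let $H\ge\zeta(\eta)$ and $s\ge0$. Let $F$ be finite, and let $K$ be a closed convex set meeting $e^s\mathcal X_F$. For every $y$ there is a nonempty $B\subseteq F$ with $|B|\le H$ and

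$$\max_{K\cap e^s\mathcal X_B}y^Tx\ \le\ \max_{K\cap e^{s+\eta}\mathcal X_F}y^Tx .$$ ∗

**Proof.** Call the right-hand side $\mu$. If the claim fails, every such $B$ has a point $x_B\in K\cap e^s\mathcal X_B$ with $y^Tx_B>\mu$. The convex hull of these finitely many points lies in $K\cap\{y^Tx>\mu\}$, so it is disjoint from $e^{s+\eta}\mathcal X_F$. Strict separation gives a vector $w$ with

$$w^Tx_B>e^{s+\eta}h_F(w)\quad\text{for all }B.$$

For the set $B$ that Definition 3 associates with $w$, however, $w^Tx_B\le e^sh_B(w)\le e^{s+\eta}h_F(w)$. This is a contradiction. □

Let $M_N$ be the number of nonempty subsets of $U$ with at most $3H$ elements.

**Lemma 8.** Let $H\ge\zeta(\eta)$ and $s\ge0$. Let $K\subseteq\Pi$ be closed and convex, and suppose that $K\cap e^s\mathcal X_U$ is a body in $\Pi$. Then

$$Z(K\cap e^{s+\eta}\mathcal X_U)\le M_N\max_{|B|\le3H}Z(K\cap e^s\mathcal X_B).$$ ∗

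**Proof.** Fix $(y_1,y_2)$. Apply Lemma 7 to each of $y_1,y_2,y_3$, and let $B$ be the union of the three sets obtained. At this $y$,

$$\rho_{K\cap e^s\mathcal X_B}\le\rho_{K\cap e^{s+\eta}\mathcal X_U}.$$

Hence the integrand defining the left-hand side is pointwise at most the sum, over $|B|\le3H$, of the integrands defining $Z(K\cap e^s\mathcal X_B)$. Integration gives the claim. □

The third lemma is the geometric core of the argument.

**Lemma 9.** If $W\subseteq K$ are bodies in $\mathbb R^p$ and $z(K)\notin W$, then $Z(W)\ge\frac{18}{17}Z(K)$. ∗

**Proof.** Translate so that $z(K)=0$, and choose a unit vector $a$ with $h_W(a)\le0$. Since $W$ has interior points, $h_K(-a)\ge h_W(-a)>0$.

*Step 1: $Z$ as a volume.* In $\mathbb R^{p+1}$, let

$$C_K=\{(y,t):t\ge h_K(y)\},\qquad \hat e=(0,1),\qquad \hat a=(a,0).$$

For $u\in\mathbb R$, let $m_K(u)$ be the volume of

$$Q_K(u)=\{(q_1,q_2):\ q_1,\ q_2,\ \hat e+u\hat a-q_1-q_2\in C_K\}.$$

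Define $C_W$, $Q_W$ and $m_W$ in the same way. For fixed $y_1,y_2$, the last coordinates of $q_1,q_2$ range over a triangle, so

$$m_K(u)=\tfrac12\int\big(1-h_K(y_1)-h_K(y_2)-h_K(y_3+ua)\big)_+^2\,dy.$$

Thus $m_K(0)=Z(K)/2$, and likewise $m_W(0)=Z(W)/2$. The set $Q_W(0)$ is bounded. Indeed, $\rho_W(y)\le1$ on it, and the three last coordinates are then bounded below and sum to 1.

For $|u|\le1$, the integrand is uniformly Lipschitz in $u$ and has uniformly bounded support. Differentiating under the integral sign gives

$$m_K'(0)=-a^Tz(K)\int(1-\rho_K)_+\,dy=0. \tag{8}$$

For $u\ge0$ we have $h_W(y+ua)\le h_W(y)\le h_K(y)$. Hence

$$C_K+\mathbb R_+\hat a\subseteq C_W. \tag{9}$$

*Step 2: fibers parallel to $\hat a$.* Write $q_j=w_j+u_j\hat a$ with $w_j\perp\hat a$ for $j=1,2$, and put $w_3=\hat e-w_1-w_2$. When it is nonempty, the fiber $\{t:w_j+t\hat a\in C_K\}$ is a closed interval. Its left endpoint $\alpha(w_j)$ is finite, because $h_K(-a)>0$. Denote its length by $L_j\in[0,\infty]$.

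Since $C_K$ is convex, $\alpha$ is convex, and so

$$A(w)=-\alpha(w_1)-\alpha(w_2)-\alpha(w_3)$$

is concave in $w=(w_1,w_2)$. Let $\Omega$ be the convex set of those $w$ for which the three fibers are nonempty and $A(w)>0$. By Fubini's theorem,

$$m_K(u)=\int_\Omega\varphi_w(A(w)+u)\,dw\qquad(u\le0), \tag{10}$$

where $\varphi_w(b)$ is the area of

$$\{(v_1,v_2):\ 0\le v_j\le L_j\text{ for }j=1,2,3\},\qquad v_3=b-v_1-v_2.$$

By (9), the upper limits $L_j$ can be dropped when $K$ is replaced by $W$. Therefore

$$m_W(0)\ge M:=\tfrac12\int_\Omega A^2. \tag{11}$$

The same inclusion and the boundedness of $Q_W(0)$ show that $\Omega$ is bounded and that $A$ is bounded on it. The volume $|\Omega|$ is positive, since $m_K(0)>0$.

The part of the triangle $\{v_1,v_2,v_3\ge0\}$, with $b=A$, on which $v_j>L_j$ has area $\frac12(A-L_j)_+^2$. It is not counted in $\varphi_w(A)$. Hence

$$\int_\Omega(A-L_j)_+^2\le2\big(M-m_K(0)\big),\qquad j=1,2,3. \tag{12}$$

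*Step 3: use of the center.* Let $\psi_w(b)$ be the length of $\{v\in[0,L_1]:b-v\in[0,L_2]\}$. This function is continuous, and

$$b-(b-L_1)_+-(b-L_2)_+\le\psi_w(b)\le b_+ .$$

Since $\varphi_w(b)=\int_{b-L_3}^b\psi_w$, it follows that $|\varphi_w'(b)|\le b_+$ and

$$\varphi_w'(A)\ge A-\sum_{j=1}^3(A-L_j)_+ .$$

By dominated convergence, (10) can be differentiated from the left at $u=0$. By (8), the result is $\int_\Omega\varphi_w'(A)\,dw=0$. The Cauchy–Schwarz inequality and (12) now give

$$\int_\Omega A\le\sum_{j=1}^3\int_\Omega(A-L_j)_+\le3\sqrt{2|\Omega|\big(M-m_K(0)\big)}. \tag{13}$$

*Step 4: use of concavity.* We need a weak form of the inequality of Berwald (1947). Let $f(t)=|\{w\in\Omega:A>t\}|/|\Omega|$. By the Brunn–Minkowski inequality, $f$ is log-concave. Also $f(0)=1$, so $f(t+t')\le f(t)f(t')$ for $t,t'\ge0$. Integrating over $t,t'\ge0$ gives

$$\frac1{2|\Omega|}\int_\Omega A^2\le\Big(\frac1{|\Omega|}\int_\Omega A\Big)^2,$$

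that is, $|\Omega|M\le(\int_\Omega A)^2$. Together with (13), this yields $M\le18(M-m_K(0))$. By (11), $m_W(0)\ge M\ge\frac{18}{17}m_K(0)$. □

### 4.2 Proof of Theorem 5

Definition 3 gives

$$h_U(-c)\le g\le e^\eta h_U(-c). \tag{14}$$

If $g=0$, then (a) is immediate and (b) holds with $T=B_0$. In proving (a) and (b) we may therefore assume $g>0$.

*The algorithm is well defined.* The body $e^{2\eta}\mathcal X_U$ contains a point of gain $0$ and, by (14), a point of gain greater than $g$. So $\Pi$ meets its interior, and $W_0=\Pi\cap e^{2\eta}\mathcal X_U$ is a body in $\Pi$. Since $s\ge2\eta$ throughout, every set on which $Z$ or $z$ is evaluated is compact and convex and contains $W_0$.

*The gap is halved in each round.* Define

$$\Gamma=\ln Z(K\cap e^s\mathcal X_U)-\ln Z(K).$$

By (5), $\Gamma\ge0$. We claim that, after round $r$ of step 2,

$$\Gamma\le a_r+\ln M_N. \tag{15}$$

For $r=0$, let $W_1=\Pi\cap e^{3\eta}\mathcal X_U$. By (14) there is a point $x_0\in\Pi\cap e^\eta\mathcal X_U$. Put $\theta=1/(1+e^\eta)\ge1/3$, so that $(1-\theta)e^\eta+\theta e^{3\eta}=e^{2\eta}$. By convexity, $(1-\theta)x_0+\theta W_1\subseteq W_0$. Hence (5) and Lemma 8 give, for the set $K$ produced by round 0,

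$$Z(W_0)\le3^{2(d-1)}Z(W_1)\le e^{3d}M_NZ(K).$$

Since $K\cap e^{2\eta}\mathcal X_U=W_0$, this is (15).

Now let $r\ge1$. A cut leaves $K\cap e^s\mathcal X_U$ unchanged and raises $\ln Z(K)$ by at least $a_r$. It therefore gives (15), because $a_{r-1}-a_r=a_r$. If the round detunes instead, Lemma 8 gives

$$Z(K\cap e^{s+\eta}\mathcal X_U)\le M_Ne^{a_r}Z(K),$$

which is (15) for the new value of $s$.

*Proof of (a).* Step 3 starts with $\Gamma\le H+\ln M_N$, since $a_R\le H$. By Lemma 9, each of its cuts lowers $\Gamma$ by at least $\ln(18/17)>1/18$. So it stops after at most $18(H+\ln M_N)$ cuts.

At that point $z(K)\in\Pi\cap e^s\mathcal X_U$ and $s\le(R+2)\eta=\gamma$. Thus $x^*\in\mathcal X_U$, and its gain is $e^{-s}g\ge e^{-\gamma}h_U(-c)$. Inequality (6) follows from $1-e^{-\gamma}\le\gamma$.

*Proof of (b).* Let $T$ consist of $B_0$, the sets used for cuts in step 2, and the indices used in step 3. We have shown that

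$$|T|\le H(3R+22)+18\ln M_N. \tag{16}$$

Run CADET on a sublist containing $T$, with the order preserved. By induction on the steps, the run is unchanged:

- The set $B_0$ is still the first minimizer in step 1.
- In a round that cut, the chosen set is still the first maximizer, and it passes the same test.
- In a round that detuned, the maximum cannot increase, so the round detunes again.
- In step 3, the least violated index is always retained, and the final center violates no constraint.

In particular, the run on $T$ itself selects the same set $T$. So (16) holds with $M_{|T|}$ in place of $M_N$.

Let $t=|T|/H$. If $t<3$ there is nothing to prove. Otherwise $\ln M_{|T|}\le3H\ln(et/3)$. The inequality $\ln v\le v-1$, with $v=t/108$, gives $\ln(et/3)\le t/108+\ln36$. Therefore

$$t\le3R+22+\frac t2+54\ln36\le3R+216+\frac t2,$$

and $|T|\le6H(R+72)=k$.

*The violation probability.* We use the block argument of Bousquet et al. (2020). Fix $2k$ disjoint blocks of $\lfloor N/2k\rfloor$ indices each. For a collection $J$ of $k$ blocks, let $x_J$ be the output of CADET when those blocks are deleted.

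The set $T$ misses at least $k$ blocks. By (a) and (b), there is then a $J$ such that $x^*=x_J$ and $x_J$ satisfies all the deleted constraints. For each fixed $J$, the point $x_J$ is independent of the deleted scenarios. A union bound gives

$$\mathbb P^N\{V(x^*)>\epsilon\}\le\binom{2k}k(1-\epsilon)^{k\lfloor N/2k\rfloor}\le4^ke^{-\epsilon(N/2-k)}.$$

By (7), $\epsilon(N/2-k)\ge\frac32k+\ln(1/\beta)$. Since $\ln4<\frac32$, the bound is at most $\beta$. □

### 4.3 Proof of Theorem 6

(a) The upper bound is Theorem 5(a)–(b) with $H=\zeta(\gamma/(R_d+2))$. For the lower bound, fix $F$ and $y$, and take $c=-y$. If a rule returns the same point $x$ on $F$ and on a sublist $B$, then

$$h_F(y)\ge y^Tx\ge e^{-\gamma}h_B(y).$$

This is (3) with $\eta=\gamma$.

(b) We use the rare-examples argument of Ehrenfeucht et al. (1989). Write $x=(x_0,\dots,x_{d-1})$, with gain $x_0$. Let $m=H-1$, $\tau=e^{-\gamma}/2$ and $D=[0,1]\times[-1,1]^{d-1}$. The family consists of $D$ and the sets

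$$\mathcal X_{j,\pm}=D\cap\{x:x_0\mp x_j\le\tau\},\qquad j=1,\dots,m.$$

Assumption 1 holds, and $\zeta(0)\le H$ by Proposition 4(i). A point with $x_0>\tau$ violates at least one of $\mathcal X_{j,+}$ and $\mathcal X_{j,-}$, for each $j$.

Draw $\sigma$ uniformly from $\{\pm1\}^m$. Let $\mathbb P_\sigma$ give mass $8\epsilon/m$ to each $\mathcal X_{j,\sigma_j}$ and the remaining mass to $D$. A point of $D$ with $x_0=1$ and $x_j=\sigma_j$ has $V=0$. So the algorithm fails if it returns a point with $x_0\le\tau$.

Call $j$ *bad* if the output has $x_0\le\tau$ or violates $\mathcal X_{j,\sigma_j}$. Given that $j$ is not sampled, the output is independent of $\sigma_j$, so $j$ is bad with probability at least $1/2$.

If $N\le m/(32\epsilon)$, each $j$ is sampled with probability at most $1/4$. The fraction of bad indices then has mean at least $3/8$, so it exceeds $1/8$ with probability at least $2/7>\beta$. On that event, either $x_0\le\tau$ or $V>\epsilon$. Some $\sigma$ therefore contradicts the hypothesis.

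For the second bound, give mass $2\epsilon$ to $\mathcal X_{1,\sigma_1}$ and the rest to $D$. The same reasoning gives $\frac12(1-2\epsilon)^N\le\beta$. The bound follows, since $-\ln(1-2\epsilon)\le3\epsilon$ for $\epsilon\le1/8$. □

### 4.4 Proof of Proposition 4

Fix $F$ and $y\ne0$. If a construction below gives an empty $B$, add any element of $F$.

(i) The convex sets $L(D\cap\{y^Tx>h_F(y)\})$ and $Y_\delta$, $\delta\in F$, have empty intersection in $\mathbb R^q$. By Helly's theorem, so does some subfamily of at most $q+1$ of them. That subfamily includes the first set, because every $Y_\delta$ contains $0$. Its other members form $B$.

(ii) This is Maurey's sampling argument. The vector $y/h_F(y)$ lies in the polar of $\mathcal X_F$, which is the convex hull of the polars of the $\mathcal X_\delta$, $\delta\in F$. So it is the mean of a random vector taking values in these polars, and that vector has norm at most $1/r$. By the variance bound, some average of $H$ values lies within $1/(r\sqrt H)$ of the mean. The corresponding constraints give $h_B(y)/h_F(y)\le1+\kappa/\sqrt H$.

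(iii) Let $\mathbb S_+$ be the positive semidefinite cone. Then $\mathcal X_F=\mathbb S_+\cap\bigcap_{\delta\in F}(\mathcal X_\delta-\mathbb S_+)$, and these sets have a common interior point. So $h_F$ is the infimal convolution of their support functions, and the infimum is attained (Rockafellar (1970), Corollary 16.4.1). This gives matrices $A_\delta\succeq0$ with

$$\sum A_\delta\succeq y,\qquad\sum h_{\{\delta\}}(A_\delta)=h_F(y).$$

The theorem of de Carli Silva et al. (2016) states that, for positive semidefinite matrices $P_i$ of order $q$ and $\eta\in(0,1)$, there are weights $t_i\ge0$, of which $O(q/\eta^2)$ are nonzero, with $\sum P_i\preceq\sum t_iP_i\preceq(1+\eta)\sum P_i$. Apply it to $P_\delta=\mathrm{diag}(A_\delta,h_{\{\delta\}}(A_\delta))$, and let $B$ be the support of the weights. For $X\in\mathcal X_B$,

$$\langle y,X\rangle\le\sum t_\delta\langle A_\delta,X\rangle\le(1+\eta)h_F(y).$$

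(iv) Apply Lemma 7 to the first family, with $s=0$ and $K=\mathcal X''_F$. This gives $B'$ such that the maximum of $y^Tx$ over $\mathcal X'_{B'}\cap\mathcal X''_F$ is at most $e^{\eta'}h_F(y)$. Then apply it to the second family with $K=\mathcal X'_{B'}$. This gives $B''$, at the cost of a further factor $e^{\eta''}$. Take $B=B'\cup B''$. □

## 5. AN EXAMPLE

This example shows that a small $\zeta$ helps neither the classical approach nor FAST. Its use of one hidden point for each possible sample follows Feldman (2016).

### 5.1 Uncertain program

Let $d\ge3$ and $p=d-1$. Write $x=(x_0,u)\in\mathbb R\times\mathbb R^p$, with gain $x_0$. For each nonempty $S\subseteq\{1,\dots,p\}$, let $u_S=\mathbf 1_S/\sqrt{|S|}$. Choose $\theta\in(0,1)$ so close to 1 that the caps

$$C_S=\{w:\|w\|\le1,\ u_S^Tw>\theta\}$$

have pairwise disjoint closures. Let $W_j$ be the unit ball with all caps $C_S$, $S\not\ni j$, removed. For $\tau\in(0,1)$, the constraints are

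$$\mathcal X_j=\{(x_0,u):\ x_0\ge0,\ u\in x_0W_j,\ x_0-\tau u_j\le1\},\qquad j=1,\dots,p.$$

Assumption 1 holds with $\bar x=0$. For $\epsilon<1/4$, give mass $4\epsilon/(p-1)$ to each $j<p$ and the remaining mass to $j=p$.

### 5.2 Classical scenario approach and FAST

Let $S$ be the set of sampled indices. On the ray through $(1,w)$, with $w\in\bigcap_{j\in S}W_j$, the largest feasible gain is $1/(1-\tau\min_{j\in S}w_j)$. The unique maximizer of $\min_{j\in S}w_j$ over the unit ball is $u_S$, and $u_S\in W_j$ exactly when $j\in S$. The scenario solution is therefore unique and lies on the ray through $(1,u_S)$. Every nonzero point of this ray violates every unsampled constraint.

Suppose that $N_1\le(d-2)/(20\epsilon)$ scenarios are used. The expected number of draws with $j<p$ is at most $(p-1)/5$. By Markov's inequality, with probability at least $3/5$ fewer than half of these indices appear, and the unsampled mass exceeds $2\epsilon$.

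On that event the scenario solution has $V>2\epsilon$. The only $\epsilon$-feasible point of FAST's detuning segment is then $\bar x$, whose gain is zero.

### 5.3 Results for CADET

We claim that $\zeta(\eta)=1$ whenever $(1+\tau)/(1-\tau)\le e^\eta$.

Fix $F$ and a unit vector $v$, and put $W_F=\bigcap_{j\in F}W_j$. If $v\in W_F$, then $h_{W_j}(v)=h_{W_F}(v)=1$ for every $j\in F$. Otherwise $v$ lies in a cap $C_S$ removed by some $j\in F$. The maximum of $v^Tw$ over the ball minus $C_S$ is attained on the base of that cap. The base meets no other cap, so it lies in $W_F$. Again $h_{W_j}(v)=h_{W_F}(v)$.

It follows that the sets $Y_j=\{(x_0,u):0\le x_0\le1,\ u\in x_0W_j\}$ satisfy (3) with $H=1$ and $\eta=0$. The claim now follows from

$$(1+\tau)^{-1}Y_j\subseteq\mathcal X_j\subseteq(1-\tau)^{-1}Y_j .$$

Given $\gamma\in(0,1]$, choose $\tau$ so that the claim applies with $\eta=\gamma/(R_d+2)$. By Theorem 5 with $H=1$, CADET needs only

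$$O\Big(\frac1\epsilon\Big(\ln d+\ln\frac1\beta\Big)\Big)$$

scenarios to return, with confidence $1-\beta$, an $\epsilon$-feasible point with at least $e^{-\gamma}$ times the robust optimal gain. On the same program, FAST needs order $d/\epsilon$ scenarios to return an $\epsilon$-feasible point of positive gain with probability above $2/5$.

## REFERENCES

Adiprasito, K., Bárány, I., Mustafa, N.H., and Terpai, T. (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 64(2), 233–258.

Bădoiu, M. and Clarkson, K.L. (2003). Smaller core-sets for balls. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.*, 79, 17–37.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *Proc. Conference on Learning Theory*.

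Brandenberg, R. and König, S. (2013). No dimension-independent core-sets for containment under homothetics. *Discrete Comput. Geom.*, 49, 3–21.

Calafiore, G. and Campi, M.C. (2006). The scenario approach to robust control design. *IEEE Trans. Aut. Control*, 51(5), 742–753.

Campi, M.C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. on Optimization*, 19(3), 1211–1230.

Campi, M.C. and Garatti, S. (2018). Wait-and-judge scenario optimization. *Math. Program.*, 167, 155–189.

Campi, M.C., Garatti, S., and Ramponi, F.A. (2018). A general scenario theory for nonconvex optimization and decision making. *IEEE Trans. Aut. Control*, 63(12), 4067–4078.

Carè, A., Garatti, S., and Campi, M.C. (2011). FAST: an algorithm for the scenario approach with reduced sample complexity. In *Proc. 18th IFAC World Congress*.

Carè, A., Garatti, S., and Campi, M.C. (2014). FAST—Fast Algorithm for the Scenario Technique. *Operations Research*, 62(3), 662–671.

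Choi, J., Deo, A., Lagoa, C., and Subramanyam, A. (2026). Decision scaling for rare chance-constrained programs. arXiv:2603.17344.

de Carli Silva, M.K., Harvey, N.J.A., and Sato, C.M. (2016). Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1).

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 247–261.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1257–1261.

Hanneke, S. and Kontorovich, A. (2021). Stable sample compression schemes: new applications and an optimal SVM margin bound. In *Proc. Algorithmic Learning Theory*.

Ivanov, G. (2026). On Banach spaces with the Helly approximation property. arXiv:2603.22743.

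Lauer, F. (2023). Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

Saunderson, J. (2025). Sparsification of sums with respect to convex cones. arXiv:2512.21812.

Schildbach, G., Fagiano, L., and Morari, M. (2013). Randomized solutions to convex programs with multiple chance constraints. *SIAM J. on Optimization*, 23(4), 2479–2501.

Schneider, R. (1970). Eine Verallgemeinerung des Differenzenkörpers. *Monatsh. Math.*, 74, 258–272.

Zhang, X., Grammatico, S., Schildbach, G., Goulart, P., and Lygeros, J. (2015). On the sample size of random convex programs with structured dependence on the uncertainty. *Automatica*, 60, 182–188.
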